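# The price of polynomial time in testing a global null under the same effect sign

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tests of a global null in a Gaussian model with $p$ variables and a known positive definite correlation matrix, when all nonzero effects share a sign. Let $\lambda_*$ be the smallest noncentrality at which some level-$\alpha$ test has power 0.9 against all such alternatives. It is proportional to the minimax sample size. We construct an ensemble of $p+2$ base tests, with weights computed in polynomial time, that needs noncentrality at most $C(\log p)^2\lambda_*^{3/2}$ for every correlation matrix and every $\alpha\le0.05$. The classical likelihood ratio test obeys the same bound. Assuming the planted clique conjecture, we prove that the exponent $3/2$ cannot be lowered at any fixed $\alpha\le 0.05$. Over matrices with $\lambda_*\le p^a$, the best polynomial-time guarantee then has exponent $\min(3a/2,1/2)$ in $p$, and the worst-case inflation of the sample size has exponent $1/6$. At a fixed level, the inflation is at most logarithmic when all correlations are nonnegative. Under the nonuniform version of the conjecture, a polynomial inflation remains even if the weights may be precomputed at any cost.

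**Keywords:** Burden test; Convex cone; Ensemble test; Minimax sample size; Planted clique; Statistical–computational gap.

## 1 Introduction

### 1.1 Testing under the same effect sign

In many global testing problems the effects are expected to point in one direction. A standard example is a set of loss-of-function variants in a gene. The value of this knowledge depends on the correlations among the variables. Under strong positive correlation a sum of the marginal scores, the Burden test, does nearly as well as an oracle that knows the signal direction. Under negative correlation, effects of the same sign can cancel, and the Burden test can be almost powerless.

### 1.2 Motivation from ensemble testing

Liu, Liu and Lin (2023) addressed this difficulty by combining many Burden tests with random weights. They sought a test that is powerful, computationally scalable and theoretically justified at the same time. For a fixed dimension and any correlation matrix, they showed that their ensemble is nearly Bahadur optimal. That result concerns the limit $\alpha\to0$, and its sufficient number of base tests is exponential in $p$.

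We ask whether the three goals are compatible. For a given level and correlation matrix, how close can a polynomial-time test come to the smallest sample size attainable by any test?

### 1.3 The main results

We work in the Gaussian score model with a known positive definite correlation matrix $\Sigma$. Let $\lambda_*$ denote the minimax noncentrality, defined in Section 2.2. For a fixed $\alpha\le0.05$, our results are as follows.

1. For every $\Sigma$, an ensemble of one Burden test, one quadratic test and $p$ adjusted single-variable tests needs noncentrality $O(\min\{(\log p)^2\lambda_*^{3/2},\sqrt p\})$ (Theorem 1).
2. If $\Sigma$ has no negative entries, the same ensemble is within a factor $O(\log p)$ of $\lambda_*$ (Theorem 2).
3. Under the planted clique conjecture, no polynomial-time test improves the first guarantee by a power of $p$, at any polynomial scale of $\lambda_*$ (Theorem 3).
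4. Under the nonuniform planted clique conjecture, there is an explicit sequence of matrices on which even precomputed weights lose a factor $p^{1/12-\varepsilon}$ in sample size (Theorem 4).

Under the conjecture, therefore, minimax power and scalability cannot both be guaranteed. Theorems 1 and 3 give the exact exponent of the best compromise.

### 1.4 Related work

The likelihood ratio test for one-sided multivariate alternatives goes back to Kudô (1963), and the maximin linear test to Abelson and Tukey (1963). The closest earlier work is Wei, Wainwright and Guntuboyina (2019). They determined the separation radius of the likelihood ratio test for convex cones, proved a minimax lower bound, and listed nonnegative regression among their examples. They also exhibited a cone whose minimax radius is bounded while that of the likelihood ratio test grows polynomially with the dimension. Theorem 1 shows that this cannot occur for the cones that arise from $p$ effects of the same sign. We know of no earlier polynomial-time test for this problem whose requirement is bounded, for all $\Sigma$, by a power of $\lambda_*\log p$.

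Abdalla, Paouris and Vershynin (2026) study detection radii through geometric quantities, and Li and Neykov (2026) build efficient tests from approximate Kolmogorov widths. Combining Burden, quadratic and single-variant tests is established practice (Liu et al., 2019). What is new here is the joint choice of their weights and the resulting guarantee. Its proof uses a ridge version of the weights of Lewis (1978; see also Cohen and Peng, 2015) and the second moment method (Ingster and Suslina, 2003).

Reductions from planted clique to testing problems were developed by Berthet and Rigollet (2013), Ma and Wu (2015), and Brennan, Bresler and Huleihel (2018), whose rejection sampling idea we use. Those papers, like Choi, Patil and Rinaldo (2026), treat sparse or combinatorial alternatives. Hard instances have also been hidden in design matrices, for sparse regression (Zhang, Wainwright and Jordan, 2014; Kelner et al., 2024) and for certifying restricted isometry (Wang, Berthet and Plan, 2016). Our alternative has no sparsity constraint. It is a convex cone together with its reflection, and its likelihood can be maximized in polynomial time.

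### 1.5 Outline

Section 2 constructs the ensemble and gives its power. Section 3 presents the computational lower bounds. Section 4 discusses limitations. All proofs are in the Supplementary Materials below.

## 2 The Optimized Ensemble Test

### 2.1 The model

We observe marginal scores
$$S\sim N_p(\sqrt n\,\Sigma\beta,\Sigma),\tag{1}$$
where $p\ge2$ and $\Sigma$ is a known positive definite correlation matrix. We test $H_0:\beta=0$ against the alternative that $\beta\neq0$ and either $\beta\ge0$ or $\beta\le0$ coordinatewise.

Write $\Sigma=A^TA$ with $A$ square. The columns $a_1,\dots,a_p$ of $A$ are unit vectors. Then
$$X=A^{-T}S=\theta+Z,\qquad Z\sim N_p(0,I),\qquad \theta=\sqrt nA\beta .$$
Under the alternative, $\theta$ or $-\theta$ lies in the cone $\mathcal K=\{\sum_jb_ja_j:b\ge0\}$. We write $|\cdot|$ for the Euclidean norm and call $|\theta|^2=n\beta^T\Sigma\beta$ the noncentrality.

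### 2.2 Minimax sample size

Throughout,
$$0<\alpha\le0.05,\qquad L=\log(1/\alpha),\qquad \ell=\log(100p).$$
For a level-$\alpha$ test $\phi$, let $\lambda(\phi)$ be the infimum of those $\lambda$ for which $\phi$ has power at least 0.9 at every alternative with noncentrality at least $\lambda$. Define
$$\lambda_*=\lambda_*(\Sigma)=\inf_\phi\lambda(\phi),$$
where the infimum is over all level-$\alpha$ tests, possibly randomized. For a given effect size $\beta^T\Sigma\beta$, the ratio $\lambda(\phi)/\lambda_*$ is the factor by which $\phi$ inflates the required sample size.

### 2.3 Construction of the test

For a symmetric matrix $H$, put $r_j=(I-H)a_j$. Call a pair $(H,u)$, with $u\in\mathbb R^p$, *feasible* if
$$0\preceq H\preceq I\qquad\text{and}\qquad |r_j|\le\langle u,a_j\rangle\quad(j=1,\dots,p).\tag{2}$$
Choose a feasible pair that minimizes
$$J(H,u)=\|H\|_F+\sqrt{L+\ell}\,|u|\tag{3}$$
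to within an additive error of 1. This is a convex program, and it does not involve the data.

The *optimized ensemble test* $\phi_{\rm EN}$ rejects if at least one of the following $p+2$ inequalities holds:
$$\begin{aligned}
|\langle u,X\rangle|&>|u|\sqrt{2\log(6/\alpha)},\\
X^THX&>\operatorname{tr}H+2\|H\|_F\sqrt{\log(3/\alpha)}+2\log(3/\alpha),\\
|\langle r_j,X\rangle|&>|r_j|\sqrt{2\log(6p/\alpha)},\qquad j=1,\dots,p.
\end{aligned}\tag{4}$$
The first base test is a Burden test whose weights $A^{-1}u$ may have either sign. The second is a quadratic test of the SKAT type. The others use the single-variable scores $S_j=\langle a_j,X\rangle$ after removing the part assigned to the quadratic test. We combine the base tests by Bonferroni's inequality so that the level is guaranteed at every $\alpha$ without simulation.

### 2.4 Power under arbitrary correlation

Let $\phi_{\rm LR}$ be the likelihood ratio test with its exact level-$\alpha$ critical value.

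**Theorem 1.** *There is an absolute constant $C$ such that the following hold for all $p$, $\Sigma$ and $\alpha$ as above.*

*(i) The test $\phi_{\rm EN}$ has level $\alpha$, can be computed in time polynomial in $p$, $L$ and $\log\|\Sigma^{-1}\|$, and satisfies*
$$\lambda(\phi_{\rm EN})\le C\min\big\{(\log p)^2\lambda_*^{3/2},\ \sqrt{pL}+L\big\}.$$

*(ii) The likelihood ratio test satisfies $\lambda(\phi_{\rm LR})\le C(\log p)^2\lambda_*^{3/2}/\sqrt L$.*

The power bounds do not depend on the condition number of $\Sigma$. The second term in (i) is the requirement of the chi-squared test, which ignores the signs.

The base tests complement each other because of the identity
$$|\theta|^2=\theta^TH\theta+\sum_jb_j\langle r_j,\theta\rangle\qquad\text{for }\theta=\sum_jb_ja_j .\tag{5}$$
A signal that escapes the quadratic test has a small first term. If it also escapes the single-variable tests, each $\langle r_j,\theta\rangle/|r_j|$ is small. Finally, $\sum_jb_j|r_j|\le\langle u,\theta\rangle$ when $b\ge0$, and the Burden test controls this quantity.

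The main step is to show that a good feasible pair exists whenever any powerful test exists.

**Proposition 1.** *For every $\Sigma$ and $\alpha$ there is a feasible pair with*
$$\|H\|_F\le C\lambda_*\sqrt{\ell/L},\qquad |u|\le C\ell^{3/2}\lambda_*^{3/2}/L,$$
*where $C$ is an absolute constant.*

**Remark 1.** Here is an informal account of the exponent, ignoring logarithms. At noncentrality $\lambda_*$, a quadratic test can afford $d=\lambda_*^2$ degrees of freedom. Suppose that after the best $d$ directions are removed, a signal invisible to the Burden test can still have total residual length $\sum_jb_j|r_j|=D$. Spreading this length over about $d$ random variables gives an undetectable signal with noncentrality of order $\min(D^2/d,\sqrt d)$. Taking $d$ to be a large multiple of $\lambda_*^2$ therefore forces $D^2\lesssim\lambda_*^3$.

### 2.5 Nonnegative correlations

Let $\kappa^2$ be the minimum of $w^T\Sigma w$ over probability vectors $w$. The number $\kappa$ is the maximin correlation of Abelson and Tukey (1963).

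**Theorem 2.** *If all entries of $\Sigma$ are nonnegative, then for absolute constants $c,C>0$,*
$$c\Big(L+\frac{\sqrt{L/\ell}}{\kappa}\Big)\le\lambda_*\le C\Big(L+\frac{\sqrt{L\ell}}{\kappa}\Big),\qquad \lambda(\phi_{\rm EN})\le C\log(p/\alpha)\,\lambda_* .$$

A polynomial loss at a fixed level therefore requires negative correlations. This is the situation in which Liu, Liu and Lin (2023) found the Burden test to fail.

## 3 The Limits of Polynomial-Time Tests

### 3.1 The computational setting

In this section $\alpha\le0.05$ is fixed. A *polynomial-time test* is a randomized algorithm with input $(\Sigma,S)$ that has level $\alpha$ for every $\Sigma$ and runs in time polynomial in $p$ and $\log\|\Sigma^{-1}\|$. The class contains $\phi_{\rm EN}$. It also contains every valid ensemble of polynomially many base tests whose weights are sampled, and whose statistics are evaluated and combined, in polynomial time.

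As is customary, we allow real arithmetic and normal random numbers and ignore rounding. The following conjecture is understood in the same model of computation.

**Conjecture 1 (planted clique).** *Fix $0<\delta<1/2$. Consider the random graph $G(N,1/2)$, and the same graph with a clique added on $\lfloor N^{1/2-\delta}\rfloor$ uniformly chosen vertices. No randomized polynomial-time algorithm has acceptance probabilities under these two laws that differ by at least $1/2$ for all large $N$.*

### 3.2 The exponent 3/2 cannot be improved

**Theorem 3.** *Assume Conjecture 1. Fix $0<a\le1/3$ and $\varepsilon>0$. No polynomial-time test $\phi$ satisfies*
$$\lambda(\phi)\le p^{3a/2-\varepsilon}$$
*for all large $p$ and all $\Sigma$ with $\lambda_*(\Sigma)\le p^a$.*

For the matrices in the proof, an ensemble of just three base tests works at noncentrality $p^a$. The difficulty lies in finding the weights of one of them.

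**Corollary 1.** *Assume Conjecture 1 and fix $\alpha\le0.05$.*

*(i) Let $a>0$. The infimum of the exponents $e$ for which some polynomial-time test has $\lambda(\phi)\le p^e$, for all large $p$ and all $\Sigma$ with $\lambda_*\le p^a$, equals $\min(3a/2,1/2)$.*

*(ii) For every $\Sigma$, $\lambda(\phi_{\rm EN})/\lambda_*\le C_\alpha\,p^{1/6}(\log p)^{4/3}$. For any $\varepsilon>0$, no polynomial-time test has $\lambda(\phi)/\lambda_*\le p^{1/6-\varepsilon}$ for all large $p$ and all $\Sigma$.*

### 3.3 Precomputed weights

When many traits are tested against the same variants, one might spend a long time choosing the weights once. We model this by giving the algorithm *advice*, an arbitrary string of polynomially many bits. The nonuniform version of Conjecture 1 allows advice that depends on $N$.

**Theorem 4.** *There is an explicit sequence of correlation matrices $\Sigma_m$, of dimensions $p\sim m^2$, with*
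$$\lambda_*(\Sigma_m)\le C_\alpha\,p^{5/12}(\log p)^2 .$$
*Assume the nonuniform version of Conjecture 1 and fix $\varepsilon>0$. Then no level-$\alpha$ test for $\Sigma_m$ that runs in polynomial time, with advice depending on $\Sigma_m$, has $\lambda(\phi)\le p^{1/2-\varepsilon}$ for all large $m$.*

On these matrices, under the conjecture, no efficiently evaluated ensemble of polynomial size improves on the chi-squared test by a power of $p$, however its weights were obtained.

## 4 Discussion

For effects of the same sign, polynomial time costs at most a power $3/2$ of the minimax noncentrality, up to logarithms. Under the planted clique conjecture this cost is incurred for some correlation matrices.

The results concern the Gaussian model with known $\Sigma$ and worst-case power. The hard matrices are artificial, and we do not claim that observed linkage disequilibrium behaves like them. We have not optimized constants or logarithms, and we report no numerical comparison. Solving (3) is more expensive than drawing random weights.

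With precomputation, Theorems 1 and 4 place the exponent of the worst-case inflation between $1/12$ and $1/6$, under the nonuniform conjecture. Its exact value remains open.

## Supplementary Materials

In Sections S1–S4, $\lesssim$ hides absolute constants. For a level-$\alpha$ test, the Cauchy–Schwarz inequality gives
$$E_\theta\phi\le(\alpha e^{|\theta|^2})^{1/2}.\tag{6}$$
Hence $\lambda_*\ge L+\log0.81\ge L/2$. Note also that $L>2.9$ and $\ell>5$.

### S1 Power obtained from a feasible pair

**Lemma 1.** *For any feasible pair, the test (4) has level $\alpha$ and requires noncentrality $\lesssim L+\sqrt L\,J(H,u)$. Moreover,*
$$\lambda(\phi_{\rm LR})\lesssim L+\sqrt L\,\big(\|H\|_F+\sqrt\ell\,|u|\big).$$

*Proof.* The first line of (4) has null probability at most $\alpha/3$ by the Gaussian tail bound, and so does the union in the third line. The same holds for the second line by Lemma 1 of Laurent and Massart (2000), which states that for $H\succeq0$,
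$$P\big(Z^THZ>\operatorname{tr}H+2\|H\|_F\sqrt x+2\|H\|x\big)\le e^{-x}.$$

By symmetry it suffices to consider $\theta=\sum_jb_ja_j$ with $b\ge0$. Suppose that no base test has power 0.9 at $\theta$. Then
$$\langle u,\theta\rangle\lesssim\sqrt L\,|u|,\qquad|\langle r_j,\theta\rangle|\lesssim\sqrt{L+\ell}\,|r_j|.$$
The statistic $X^THX$ has mean $\operatorname{tr}H+\theta^TH\theta$ and variance at most $2\|H\|_F^2+4\theta^TH\theta$. Chebyshev's inequality therefore gives $\theta^TH\theta\lesssim L+\sqrt L\|H\|_F$. Substituting in (5) and using $\sum_jb_j|r_j|\le\langle u,\theta\rangle$ yields $|\theta|^2\lesssim L+\sqrt LJ(H,u)$.

For the second claim we use the Gaussian width of the cone, as do Wei, Wainwright and Guntuboyina (2019). Let $\Pi$ be the projection onto $\mathcal K$, and let
$$\omega=E|\Pi Z|=E\sup\{\langle\theta,Z\rangle:\theta\in\mathcal K,\ |\theta|\le1\}.$$
In this supremum, $\langle\theta,Z\rangle=\langle\theta,HZ\rangle+\sum_jb_j\langle r_j,Z\rangle$ and $\sum_jb_j|r_j|\le|u|$. Thus
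$$\omega\le\|H\|_F+|u|\sqrt{2\log(2p)}.$$

The likelihood ratio test rejects for large values of $\max\{|\Pi X|,|\Pi(-X)|\}$. Since $|\Pi\,\cdot\,|$ is 1-Lipschitz, Gaussian concentration bounds the critical value by $\omega+\sqrt{2\log(2/\alpha)}$. For $\theta\in\mathcal K$, take $v=\Pi Z+\theta$ in the formula $|\Pi X|^2=\max_{v\in\mathcal K}\{2\langle v,X\rangle-|v|^2\}$. This gives
$$|\Pi X|^2\ge|\Pi Z|^2+|\theta|^2+2\langle\theta,Z\rangle.$$
With probability at least 0.9, both $|\Pi Z|\ge\omega-3$ and $\langle\theta,Z\rangle\ge-2|\theta|$ hold. On this event $|\Pi X|^2\ge\omega^2-6\omega+|\theta|^2-4|\theta|$. Hence $\lambda(\phi_{\rm LR})\lesssim L+\sqrt L\,\omega$. ∎

### S2 An undetectable prior

Take at most $p$ unit vectors $e_j$, an equal number of vectors $e_j'$ of norm at most 1, and numbers $\tau_j>0$. Suppose that
$$\sum_j\tau_je_je_j^T\preceq\nu I\quad\text{with }\nu\le1,\qquad d:=\sum_j\tau_j\ge120 .$$
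Let $N_j$ be independent Poisson variables with means $\tau_j$. Put $\xi_j=N_j-\tau_j$ and $G=\sum_j\xi_je_j$. Define the event
$$\mathcal E=\big\{d/2\le|G|^2\le2d,\ \ \max_j|\langle e_j,G\rangle|\le\ell,\ \ \max_j|\langle e_j',G\rangle|\le\ell\big\}.$$

**Lemma 2.** *Suppose that $|\theta_0|^2\le L/10$, $0<s\le1/\ell$ and $s^2\nu d\le L/40$. If $\theta_0+\sqrt s\,G\in\mathcal K$ on $\mathcal E$, then*
$$\lambda_*\ge\big(\sqrt{sd/2}-|\theta_0|\big)_+^2 .$$

*Proof.* We have $e^y-1-y\le y^2$ for $|y|\le1$. The Poisson moment generating function therefore gives
$$Ee^{\langle x,G\rangle}\le e^{\nu|x|^2}\qquad\text{whenever }\max_j|\langle x,e_j\rangle|\le1.\tag{7}$$
In particular, $P(|\langle x,G\rangle|>\ell)\le2e^{1-\ell}$ for $|x|\le1$. Also $E|G|^2=d$ and
$$\operatorname{Var}|G|^2=2\Big\|\sum_j\tau_je_je_j^T\Big\|_F^2+\sum_j\tau_j\le3d.$$
Hence $P(\mathcal E^c)\le4pe^{1-\ell}+12/d<1/4$.

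Let $Q$ be the mixture of $N(\theta_0+\sqrt sG,I)$ with $G$ conditioned on $\mathcal E$. Let $G'$ be an independent copy of $G$, with corresponding event $\mathcal E'$. The second moment of the density of $Q$ with respect to $N(\theta_0,I)$ is
$$\frac{E\big[e^{s\langle G,G'\rangle}1_{\mathcal E}1_{\mathcal E'}\big]}{P(\mathcal E)^2}\le\frac{16}9e^{2s^2\nu d}\le\frac{16}9e^{L/20}.$$
Here we dropped $1_{\mathcal E}$ and applied (7) with $x=sG'$.

By (6), a level-$\alpha$ test has $E_{\theta_0}\phi\le e^{-9L/20}$. A second use of Cauchy–Schwarz gives $E_Q\phi\le\frac43\alpha^{1/5}<0.9$. The power is therefore below 0.9 at some point of $\mathcal K$ with norm at least $\sqrt{sd/2}-|\theta_0|$. ∎

### S3 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Put
$$\lambda=2\lambda_*\ge L,\qquad s_0=\min\Big\{\frac L{320\lambda},\frac1\ell\Big\},\qquad d_0=\frac{8\lambda}{s_0},\qquad\eta=s_0(1+\ell)^2.$$
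Define the compact convex sets
$$\mathcal W=\{w\ge0:|Aw|^2\le L/10\},\qquad\mathcal H=\{H:0\preceq H\preceq I,\ \operatorname{tr}H\le d_0\}.$$
We first show that for each $w\in\mathcal W$ there is $H\in\mathcal H$ with
$$\sum_jw_j|(I-H)a_j|\le\sqrt\eta\,d_0.\tag{8}$$
This is trivial for $w=0$. Otherwise put $c_j=w_ja_j$ and keep only the indices with $w_j>0$.

*Step 1: ridge Lewis weights.* For positive numbers $\tau_j$, let $M=\sum_jc_jc_j^T/\tau_j$. The function
$$\tau\mapsto\log\det(M+\eta I)+\sum_j\tau_j$$
tends to infinity when any $\tau_j$ tends to 0 or to infinity, so it has a minimizer. At the minimizer,
$$\tau_j^2=c_j^T(M+\eta I)^{-1}c_j .$$
Let $R=(M+\eta I)^{-1/2}$ and $e_j=Rc_j/\tau_j$. The $e_j$ are unit vectors, and
$$H:=\sum_j\tau_je_je_j^T=RMR=I-\eta R^2$$
satisfies $0\preceq H\preceq I$ and $\operatorname{tr}H=\sum_j\tau_j=:d$. Since $\|R\|\le\eta^{-1/2}$,
$$|(I-H)c_j|=\eta\tau_j|Re_j|\le\sqrt\eta\,\tau_j .$$
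Thus (8) follows once we show that $d\le d_0$.

*Step 2: a prior inside the cone.* Suppose that $d>d_0$. Then $d\ge2560\lambda^2/L\ge120$. Put
$$s=8\lambda/d<s_0,\qquad\theta_0=\sum_jc_j,\qquad e_j'=(I+\sqrt\eta R)^{-1}e_j,\qquad\nu=1.$$
We have $|e_j'|\le1$, $|\theta_0|^2\le L/10$, $s\le1/\ell$ and $s^2d=8\lambda s\le L/40$. To apply Lemma 2 it remains to check that the prior lies in $\mathcal K$.

Use $c_j=\tau_jR^{-1}e_j$ and $H=(I-\sqrt\eta R)(I+\sqrt\eta R)$ to obtain
$$\sum_j\frac{\xi_j}{\tau_j}c_j=R^{-1}G,\qquad\sum_j\langle e_j',G\rangle c_j=R^{-1}H(I+\sqrt\eta R)^{-1}G=R^{-1}G-\sqrt\eta\,G.$$
Subtracting the second identity from the first gives
$$\theta_0+\sqrt s\,G=\sum_j\Big[1+\sqrt{s/\eta}\,\Big(\frac{\xi_j}{\tau_j}-\langle e_j',G\rangle\Big)\Big]c_j .$$
Now $\xi_j/\tau_j\ge-1$ and $\sqrt{s/\eta}\le1/(1+\ell)$. Every bracket is therefore nonnegative on $\mathcal E$. Lemma 2 yields
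$$\lambda_*\ge\big(2\sqrt\lambda-\sqrt{L/10}\big)^2\ge\lambda=2\lambda_*,$$
a contradiction. This proves (8).

*Step 3: one pair for all $w$.* The left side of (8) is continuous, convex in $H$ and linear in $w$. By the minimax theorem, a single $H\in\mathcal H$ satisfies (8) for all $w\in\mathcal W$. By homogeneity,
$$\sum_jw_j|r_j|\le D|Aw|\quad\text{for all }w\ge0,\qquad\text{where }D=d_0\sqrt{10\eta/L}.$$
Apply the minimax theorem again, with $w$ ranging over probability vectors:
$$\max_{|u|\le D}\min_w\sum_jw_j\big(\langle u,a_j\rangle-|r_j|\big)=\min_w\Big(D|Aw|-\sum_jw_j|r_j|\Big)\ge0.$$
So $(H,u)$ is feasible for some $u$ with $|u|\le D$.

Finally, $1/s_0\lesssim\ell\lambda/L$. Hence
$$\|H\|_F^2\le d_0\lesssim\ell\lambda^2/L,\qquad D\lesssim\ell\lambda/\sqrt{s_0L}\lesssim\ell^{3/2}\lambda^{3/2}/L.\qquad∎$$

*Proof of Theorem 1.* Proposition 1 gives $\sqrt L\min J\lesssim\ell^2\lambda_*^{3/2}$. The feasible pair $(I,0)$ gives $\min J\le\sqrt p$. Together with Lemma 1 and $L\le2\lambda_*$, these prove the level and the power bound in (i). Part (ii) follows by inserting the pair of Proposition 1 into the second claim of Lemma 1.

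For the running time, let $u_0=A^{-T}\mathbf 1$. Then $\langle u_0,a_j\rangle=1$ and $|u_0|^2\le p\|\Sigma^{-1}\|$. Restrict the feasible set to $|u|\le|u_0|+\sqrt p$. The restricted set contains a minimizer and the ball of radius $1/4$ about $(I/2,u_0)$. The objective has Lipschitz constant $O(\sqrt{L+\ell})$. The ellipsoid method (Grötschel, Lovász and Schrijver, 1988) therefore finds a feasible pair within 1 of the minimum in the stated time. ∎

### S4 Proof of Theorem 2

Let $w$ attain $\kappa^2$. The optimality conditions say that $(\Sigma w)_j\ge\kappa^2$ for all $j$, with equality when $w_j>0$. Thus $H=0$, $u=Aw/\kappa^2$ is feasible, and $|u|=1/\kappa$. Lemma 1 gives
$$\lambda_*\lesssim L+\sqrt{L\ell}/\kappa,\qquad\lambda(\phi_{\rm EN})\lesssim L+\sqrt{L(L+\ell)}/\kappa.$$

For the lower bound, put $s=1/\ell$ and $d=\sqrt{L\ell/10}/\kappa$. We claim that $\lambda_*\gtrsim sd$. If $sd<10L$, this follows from $\lambda_*\ge L/2$.

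Otherwise $d\ge120$. On the support of $w$, take $e_j=a_j$, $e_j'=0$ and $\tau_j=dw_j$, and let $\theta_0=\sqrt s\,d\,Aw$. Then
$$|\theta_0|^2=L/10,\qquad\theta_0+\sqrt sG=\sqrt s\sum_jN_ja_j\in\mathcal K .$$
The matrix $\sum_j\tau_ja_ja_j^T$ has the same nonzero eigenvalues as $(\Sigma_{ij}\tau_j)$ restricted to the support. The latter has nonnegative entries and constant row sums $d\kappa^2$. We may therefore take $\nu=d\kappa^2=L/(10sd)\le1$, and then $s^2\nu d=sL/10\le L/40$. Lemma 2 gives $\lambda_*\ge sd/4$.

This proves the lower bound on $\lambda_*$. Comparing it with the bound for $\phi_{\rm EN}$ gives $\lambda(\phi_{\rm EN})\lesssim\sqrt{\ell(L+\ell)}\,\lambda_*\lesssim\log(p/\alpha)\lambda_*$. ∎

### S5 Two tools for the reductions

From now on $m\to\infty$, and constants may depend on $\alpha$, $a$ and $\delta$.

**From a linear system to a correlation matrix.** Let $b\in\mathbb R^p$ be a vector of variables that includes a block $x$ and a scalar $t$. Given an $r\times p$ matrix $F$, define the linear map
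$$Ub=\Big(x,\ \ m^2Fb,\ \ \frac t{\log m}+m^{-3}\mathbf 1^Tb,\ \ m^{-3}b\Big).\tag{9}$$
Let $\Lambda$ be the diagonal matrix of the column norms of $U$. Then $\Sigma=\Lambda^{-1}U^TU\Lambda^{-1}$ is a positive definite correlation matrix. If $p$, $r$ and the entries of $F$ are bounded by a power of $m$, so is $\|\Sigma^{-1}\|$.

If $Y\sim N(Ub,I)$, then $S=\Lambda^{-1}U^TY$ follows (1) with $\sqrt n\beta=\Lambda b$ and noncentrality $|Ub|^2$. Conversely, $Y$ can be simulated from $S$, because its component orthogonal to the range of $U$ is independent noise. We may therefore bound $\lambda_*(\Sigma)$ using tests based on $Y$.

We use two *guard tests*, each at level $\alpha/3$. They are the chi-squared test on the second block of $Y$ and the two-sided normal test on the third block.

**Lemma 3.** *Let $b\ge0$.*

*(a) If $Fb=0$, $t=1$ and $\|b\|_1=O(m^2)$, then $N(Ub,I)$ is within $o(1)$ of $N((x,0,0,0),I)$ in total variation.*

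*(b) If neither guard test has power 0.9 at $b$, then $m^4|Fb|^2\lesssim\sqrt r$, $t\lesssim\log m$, and $|Ub|^2\le|x|^2+O(\sqrt r)$.*

*Proof.* In (a), the last three blocks of $Ub$ have norm $o(1)$. In (b), the second block has squared norm $O(\sqrt r)$, as in Lemma 1, and the third block is $O(1)$. Since $b\ge0$, the third block bounds both $t/\log m$ and the norm of the fourth block. ∎

**From a bit to a Gaussian vector.** Let $P_1$ have density $\rho$ with respect to $P_0$, and put $\tilde\rho=\min(\rho,2)$. Given a bit $B$, draw repeatedly from $P_0$. Accept a draw with probability $\tilde\rho/2$ if $B=1$, and with probability $1-\tilde\rho/2$ if $B=0$. Output the first accepted draw, or 0 after $m$ failures.

**Lemma 4.** *Suppose that $P_1(\rho>2)\le\gamma\le1/3$ and $P(B=1)=(1+\pi)/2$ with $0\le\pi\le1$. Then the law of the output is within $O(\gamma+(2/3)^m)$ of $\pi P_1+(1-\pi)P_0$ in total variation.*

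*Proof.* Let $\gamma_0=\int(\rho-2)_+\,dP_0\le\gamma$. Each draw is accepted with probability at least $1/3$. The accepted draw has density $\tilde\rho/(1-\gamma_0)$ if $B=1$ and $(2-\tilde\rho)/(1+\gamma_0)$ if $B=0$. In $L^1(P_0)$ these are within $O(\gamma)$ of $\rho$ and $2-\rho$, respectively. Averaging over $B$ proves the lemma. ∎

**The graph.** Both reductions start from a graph on $N$ vertices with a possible planted clique of size $k=\lfloor N^{1/2-\delta}\rfloor$, where $\delta=\min(\varepsilon/3,1/10)$. Let $m$ be the largest odd integer not exceeding $N/3$. Fix disjoint vertex sets $V_0,V_1,V_2$ of size $m$.

In the planted case, let $Q_i$ be the part of the clique in $V_i$. With probability $1-o(1)$,
$$k/4\le|Q_i|\le k\qquad(i=0,1,2).$$
We condition on a clique with this property. Note that $k\asymp m^{1/2-\delta}$.

### S6 Proofs of Theorem 3 and Corollary 1

*Step 1: the design.* Put
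$$h=\lceil m^{1/4}\rceil,\qquad q=\lceil m^{1/4+\delta}\rceil,\qquad\zeta=2\sqrt{k\log m},\qquad p=\lceil m^{(1/2+\delta)/a}\rceil.$$
Let $W$ be the $\pm1$ adjacency matrix between $V_0$ and $V_1$, with $+1$ for an edge. Let $\Gamma$ be an $m\times mh$ matrix with independent entries, uniform on $\pm m^{-1/2}$.

The variables are $x_{fgv}$, $y_f$, $z_j$ and $t$, where $f\in V_0$, $j\in V_1$, $g\le h$ and $v\le q$. Write
$$\bar x_{fg}=\sum_vx_{fgv},\qquad\Delta_{fg}=\bar x_{fg}-y_f .$$
Consider the system
$$\begin{gathered}
y_f\le t,\qquad z_j\le t,\qquad\sum_fy_f\le kt,\qquad\sum_jz_j\le kt,\qquad\sum_{f,g,v}x_{fgv}\le hkt,\\
\tfrac k4\,y_f\le(Wz)_f+\zeta t,\qquad\Gamma\Delta=0.
\end{gathered}\tag{10}$$
The matrix $\Gamma$ compresses the $mh$ equations $\Delta=0$ into $m$ equations, in the manner of Kashin (1977). Compression is needed because the guard test on $r$ equations costs noncentrality of order $\sqrt r$.

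Add one nonnegative slack variable for each inequality. There are then $O(m^{3/2+\delta})$ variables, fewer than $p$ for large $m$ because $p\ge m^{3/2+3\delta}$. Add unused variables to reach $p$. The system becomes $Fb=0$, $b\ge0$, with $r=4m+3$ rows. Let $\Sigma$ be the correlation matrix defined by (9).

In the planted case, the following three statements hold with probability $1-o(1)$:
$$(W\mathbf 1_{Q_1})_f\ge-\zeta\quad\text{for all }f\notin Q_0,\tag{11}$$
$$\mathbf 1_{I}^TW\mathbf 1_{I'}\le3k^{3/2}\sqrt{\log m}\quad\text{for all }I\subset V_0\setminus Q_0,\ I'\subset V_1\text{ with }|I|,|I'|\le k,\tag{12}$$
$$|v|\le|\Gamma v|+\|v\|_1\,m^{-1/2}\log m\quad\text{for all }v\in\mathbb R^{mh}.\tag{13}$$
The rows of $W$ outside $Q_0$ consist of independent signs. Thus (11) and (12) follow from Hoeffding's inequality, with union bounds over at most $m$ rows and $(m+1)^{2k}$ pairs of sets.

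For (13) we use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). For any set $\mathcal T$ and a standard normal vector $Z$, it gives
$$E\sup_{v\in\mathcal T}\big||\Gamma v|-|v|\big|\le Cm^{-1/2}E\sup_{v\in\mathcal T}|\langle Z,v\rangle|.$$
For the unit $\ell_1$ ball the right side is $O(\sqrt{\log m/m})$. Markov's inequality and homogeneity give (13).

*Step 2: in the planted case, $\lambda_*$ is small.* Assume (12) and (13). Combine the guard tests with the two-sided level-$\alpha/3$ test based on $\sum_{f\in Q_0}\sum_{g,v}Y_{fgv}$. All three tests are invariant under $Y\mapsto-Y$, so consider $b\ge0$ at which none has power 0.9. The third test gives
$$\sum_{f\in Q_0}\sum_g\bar x_{fg}\lesssim\sqrt{khq}\lesssim\sqrt m.\tag{14}$$

By Lemma 3(b), $|Fb|\le1$ for large $m$, and $T:=t+1\lesssim\log m$. Hence the inequalities in (10) hold with $T$ in place of $t$, and $|\Gamma\Delta|\le1$. Since $\|\Delta\|_1\le2hkT$, (13) gives
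$$|\Delta|\le1+2hkT\,m^{-1/2}\log m\lesssim m^{1/4}.$$

Consider first the rows outside $Q_0$, and let $y'$ be the restriction of $y$ to them. Both $y'/T$ and $z/T$ are convex combinations of indicators of sets of size at most $k$. Multiply the inequality involving $W$ in (10) by $y_f$ and sum over $f\notin Q_0$. By (12),
$$\tfrac k4|y'|^2\le y'^TWz+\zeta kT^2\le5T^2k^{3/2}\sqrt{\log m}.$$
Thus $h|y'|^2\lesssim m^{1/2-\delta/2}(\log m)^{5/2}\lesssim\sqrt m$, and
$$\sum_{f\notin Q_0}\sum_g\bar x_{fg}^2\le2h|y'|^2+2|\Delta|^2\lesssim\sqrt m.$$

For the rows in $Q_0$, the bound $0\le\bar x_{fg}\le T+\Delta_{fg}$ implies $\bar x_{fg}^2\le2T\bar x_{fg}+\Delta_{fg}^2$. By (14), these rows contribute $O(\sqrt m\log m)$ to $|\bar x|^2$.

Because $x\ge0$, we have $|x|\le|\bar x|$. Lemma 3(b) now gives $|Ub|^2\lesssim\sqrt m\log m$. Consequently, for large $m$,
$$\lambda_*(\Sigma)\le C\sqrt m\log m\le p^a.\tag{15}$$

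*Step 3: the data.* For $f\in V_0$, let $B_f=1$ if $f$ is adjacent to a majority of $V_2$, and $B_f=0$ otherwise. Given the clique, these bits are independent of each other and of $(W,\Gamma)$. Since $m$ is odd, $B_f$ is a fair bit if there is no clique or if $f\notin Q_0$.

For $f\in Q_0$ we have $P(B_f=1)=(1+\pi)/2$ with $\pi\gtrsim k/\sqrt m$. To see this, note that with probability at least $1/2$, planting adds at least $k/8$ neighbors of $f$ in $V_2$. It then changes the majority whenever the number of neighbors in $V_2\setminus Q_2$ takes one of at least $k/8$ values. These values lie within $k=o(\sqrt m)$ of the mean, so each has probability at least $c/\sqrt m$.

Let $P_0=N(0,I_{hq})$, with the coordinates divided into $h$ groups of size $q$. Let $P_1$ be the law obtained by adding 1 to one uniformly chosen coordinate in each group, independently across groups. Its density satisfies
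$$\rho=\prod_{g}\frac1q\sum_ve^{Y_{gv}-1/2},\qquad\log\rho\le\frac1q\sum_{g,v}\big(e^{Y_{gv}-1/2}-1\big).$$
Under $P_1$, condition on the chosen coordinates. The right side is then a sum of independent terms with mean $(e-1)h/q=O(m^{-\delta})$. For each fixed even $i$, its $i$th central moment is $O((h/q)^{i/2})$ by the Marcinkiewicz–Zygmund inequality. Taking $i\ge4/\delta$ gives $P_1(\rho>2)=O(m^{-2})$.

Generate the row $(Y_{fgv})_{g,v}$ from $B_f$ by Lemma 4, independently for each $f$. Fill the other three blocks of $Y$ with independent standard normal variables, and put $S=\Lambda^{-1}U^TY$. The construction takes polynomial time, and the errors from Lemma 4 sum to $o(1)$.

*Step 4: conclusion.* Suppose that $\phi$ has the property excluded by Theorem 3, and run it on $(\Sigma,S)$. Without a clique, the law of $Y$ given $(W,\Gamma)$ is within $o(1)$ of $N(0,I)$. So $\phi$ rejects with probability at most $\alpha+o(1)$.

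With a clique, condition on $(W,\Gamma)$ satisfying (11)–(13). Up to $o(1)$ in total variation, the first block of $Y$ is a mixture of the laws $N(x,I)$, where $x$ is generated as follows. Include each $f\in Q_0$ in a set $Q'$ independently with probability $\pi$. For each $f\in Q'$ and each $g$, set one uniformly chosen $x_{fgv}$ to 1. All other entries are 0.

This $x$, together with $y=\mathbf 1_{Q'}$, $z=\mathbf 1_{Q_1}$ and $t=1$, satisfies (10). Indeed $\Delta=0$, we have $(Wz)_f=|Q_1|\ge k/4$ for $f\in Q_0$, and (11) covers the other rows. With the unused variables set to 0, we obtain $b\ge0$ with $Fb=0$ and $\|b\|_1=O(m^2)$. By Lemma 3(a), the law of $Y$ is within $o(1)$ of the corresponding mixture of the laws $N(Ub,I)$.

With probability $1-o(1)$ we have $|Q'|\ge\pi|Q_0|/2\gtrsim m^{1/2-2\delta}$. Then, for large $m$,
$$|Ub|^2\ge h|Q'|\ge c\,m^{3/4-2\delta}>p^{3a/2-\varepsilon},$$
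where the last inequality holds because $7\delta/2<\varepsilon/(2a)$. By (15), $\phi$ rejects with probability at least $0.9-o(1)$. The two rejection probabilities differ by at least $0.85-o(1)$, contrary to Conjecture 1. ∎

*Proof of Corollary 1.* The upper bound in (i) is Theorem 1. The lower bound is Theorem 3 with $\min(a,1/3)$ in place of $a$.

For (ii), Theorem 1 bounds the ratio by a constant times $\min\{(\log p)^2\lambda_*^{1/2},\sqrt p/\lambda_*\}$. The inequality $\min(x,y)\le x^{2/3}y^{1/3}$ gives the stated bound. The last claim is Theorem 3 with $a=1/3$. ∎

### S7 Proof of Theorem 4

*The design.* Let $r_0=\lceil\sqrt m\rceil$, and split $\{1,\dots,m\}$ into at most $r_0$ groups of size at most $r_0$. The variables are $x_{ij}$, $y_i$, $z_j$ for $i,j\le m$, and $t$. For all $i$, $j$ and every group $g$, impose
$$\sum_{j\in g}x_{ij}\le y_i,\qquad\sum_{i\in g}x_{ij}\le z_j,\qquad\sum_iy_i\le r_0t,\qquad\sum_jz_j\le r_0t,\qquad\sum_{i,j}x_{ij}\le mt.$$
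Adding slack variables gives a system $Fb=0$ with $r=O(m^{3/2})$ rows and $p\sim m^2$ columns. Let $\Sigma_m$ be defined by (9). It does not depend on the graph or on $\varepsilon$.

*The bound on $\lambda_*$.* Combine the guard tests with a scan over all square submatrices of the first block of $Y$. The sum over each $w\times w$ submatrix is tested two-sidedly at level $\alpha2^{-w}m^{-2w}/3$, so the scan has level $\alpha/3$.

Suppose that none of these tests has power 0.9 at $b\ge0$. Then every $w\times w$ submatrix of $x$ has sum $O(w^{3/2}\sqrt{\log m})$. By Lemma 3(b), $|Fb|\le1/m$ for large $m$, and $T=t+1\lesssim\log m$. Hence
$$x_{ij}\le\min(y_i,z_j)+1/m,\qquad\|y\|_1,\|z\|_1\le r_0T,\qquad\|x\|_1\le mT.$$
For $s\ge2/m$, the entries of $x$ that exceed $s$ therefore lie in a square submatrix of side at most $2r_0T/s$. With $s_1=m^{-1/6}$,
$$|x|^2=\int_0^\infty\sum_{i,j}x_{ij}1\{x_{ij}>s\}\,ds\lesssim s_1mT+\sqrt{\log m}\int_{s_1}^\infty\Big(\frac{r_0T}s\Big)^{3/2}ds\lesssim m^{5/6}(\log m)^2.$$
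Since $\sqrt r=O(m^{3/4})$, Lemma 3(b) gives $\lambda_*(\Sigma_m)\lesssim p^{5/12}(\log p)^2$.

*The reduction.* Let $\mu=1/\log m$, $P_0=N(0,1)$ and $P_1=N(\mu,1)$. Then $P_1(\rho>2)\le e^{-c(\log m)^2}=o(m^{-2})$. Generate $Y_{ij}$ by applying Lemma 4 to the edge indicator of $(i,j)\in V_0\times V_1$, and fill the other blocks with independent standard normal variables. Without a clique, the law of $Y$ is within $o(1)$ of $N(0,I)$.

With a clique, the law of the first block is within $o(1)$ of $N(x,I)$, where $x=\mu\mathbf 1_{Q_0}\mathbf 1_{Q_1}^T$. The probability that some group contains more than $\log m$ clique vertices is $O(r_0(r_0k/N)^{\log m})=o(1)$. Outside this event, $x$ satisfies the system with $y=\mathbf 1_{Q_0}$, $z=\mathbf 1_{Q_1}$ and $t=1$, and $\|b\|_1=O(m^2)$.

By Lemma 3(a), the data are then within $o(1)$ of an alternative whose noncentrality is at least $k^2/(16\log^2m)$. This exceeds $p^{1/2-\varepsilon}$ for large $m$. A test with the property excluded by the theorem would distinguish the two graph laws with advantage $0.85-o(1)$, using advice that depends only on $N$. This contradicts the nonuniform conjecture. ∎
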